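# A Short Proof of Convergence for Monte-Carlo Gradient Search with Regulated Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient search with a constant step $\rho$ is considered, in which each Monte-Carlo sample size is at least $C$ divided by the squared norm of the preceding gradient estimate. Sakalauskas (2000) showed that the gradient tends to zero almost surely if the objective is bounded below and has an $L$-Lipschitz gradient, the stochastic gradient is unbiased with variance at most $K$, $\rho\le 1/L$ and $C\ge 4K$. We prove this theorem from one deterministic inequality and one bound on the total sampling error. The proof uses no Lyapunov function and takes no expectation of the objective along the iterates. Under the additional Polyak–Łojasiewicz condition, the same two inequalities give a linear rate.

**Key words:** Monte-Carlo method, stochastic optimization, sample size, almost sure convergence.

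## 1. Introduction

The problem under study is

$$F(x)=\mathbf E f(x,\omega)\to\min_{x\in R^n}, \tag{1}$$

where $\omega$ has a density $p(x,\cdot)$, and the gradient of $F$ is available only through simulation.

A gradient method for (1) can suppress the sampling error by shortening its steps (Robbins and Monro, 1951) or by enlarging its samples. In the second approach one usually asks for a variance proportional to the squared norm of the true gradient (see Polyak, 1983; Byrd *et al.*, 2012; Bollapragada *et al.*, 2018). This norm is unknown. Sakalauskas (2000) replaced it by the norm of the preceding estimate, and proved that the method still converges.

The difficulty is that the preceding estimate belongs to another point and is itself noisy. Two ways of handling this are known:

- a multiple of the current variance bound is added to the objective, and the sum is shown to decrease in conditional mean (Sakalauskas, 2000; for a related rule, Jastrzębski, 2026);
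- bounds on the expected decrease of the objective are added over the whole run, so that earlier steps pay for later errors (Ji *et al.*, 2020, for capped sample sizes and a prescribed accuracy).

In both, the sampling error has to be followed through the descent estimate. Here the two are kept apart. Along every trajectory, the sum of squared gradients exceeds the sum of squared errors by at most a constant. In expectation, the sampling rule bounds the sum of squared errors by a constant plus a quarter of the two sums together. Hence both sums are finite.

The first fact is a known property of inexact gradient steps (see Friedlander and Schmidt, 2012; Li *et al.*, 2021). Absorbing a delayed term after summation is an idea used by Ji *et al.* (2020). Our contribution is the short proof that results from combining them.

## 2. Monte-Carlo Estimators and Convergence Theorems

Let $G(x,\omega)$ be a jointly measurable stochastic gradient, that is, $\mathbf E\,G(x,\omega)=\nabla F(x)$. A point $x^0$ and a sample size $N^0\ge1$ are given. At iteration $t$, the point $x^t$ and the size $N^t$ are fixed first. Then trials $y^1,\dots,y^{N^t}$ are drawn which, given the past, are independent with density $p(x^t,\cdot)$. The step is

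$$\tilde G^t=\frac1{N^t}\sum_{j=1}^{N^t}G(x^t,y^j),\qquad x^{t+1}=x^t-\rho\,\tilde G^t. \tag{2}$$

The next size is any integer satisfying

$$N^{t+1}\ge\left[\frac{C}{|\tilde G^t|^2}\right]+1, \tag{3}$$

where $C>0$ and $[\cdot]$ is the integer part. If $\tilde G^t=0$, we read (3) as $N^{t+1}=\infty$, meaning an exact gradient and $1/N^{t+1}=0$. This convention is not needed when that event has probability zero.

The main result is Theorem 1 of Sakalauskas (2000), stated here with an explicit bound.

**Theorem 1.** *Let $F$ be differentiable, with $F^+=\inf F>-\infty$, and let $\nabla F$ be Lipschitz with constant $L>0$. Suppose that*

$$\mathbf E|G(x,\omega)-\nabla F(x)|^2\le K\quad\text{for all }x\in R^n.$$

*If $0<\rho\le 1/L$ and $C\ge4K$, then the procedure (2), (3) satisfies*

$$\sum_{t=0}^\infty\mathbf E|\nabla F(x^t)|^2\le\sum_{t=0}^\infty\mathbf E|\tilde G^t|^2\le B:=4\left(\frac{F(x^0)-F^+}{\rho}+\frac K{N^0}\right), \tag{4}$$

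*and $\lim_{t\to\infty}|\nabla F(x^t)|^2=0$ almost surely.*

For completeness we also prove the companion estimate, Theorem 2 of the same paper.

**Theorem 2.** *In addition to the conditions of Theorem 1, let $F$ be twice differentiable, with all eigenvalues of $\nabla^2F(x)$ at least $l>0$ for every $x$. Suppose that*

$$\rho\le\frac{3}{4(1+l)},\qquad C\ge \frac{KL^2}{l}.$$

*Then $F$ has a unique stationary point $x^+$, and for $t=0,1,2,\dots$*

$$\mathbf E\left(|x^t-x^+|^2+\frac{\rho K}{N^t}\right)\le\left(|x^0-x^+|^2+\frac{\rho K}{N^0}\right)\left(1-\rho\Big(l-\frac{KL^2}{C}\Big)\right)^t. \tag{5}$$

In the original, the curvature condition is printed as $\|\nabla^2F(x)\|\ge l$. The original proof uses it as a bound on all eigenvalues, and a bound on the operator norm would not suffice. Indeed, take $F(x)=x_1^2/2+x_2^2/8$, $l=L=1$, $C=4K$ and $x^0=(0,1)$. Then $\mathbf E|x^t|^2\ge|\mathbf Ex^t|^2=(1-\rho/4)^{2t}$, which eventually exceeds any fixed multiple of $(1-3\rho/4)^t$.

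All proofs are in the Appendix.

## 3. Application to the Rate of Convergence

The argument for Theorem 1 can be started at any iteration. This yields a linear rate without the extra restrictions on $\rho$ and $C$ in Theorem 2.

**Corollary 1.** *In addition to the conditions of Theorem 1, suppose that for some $l>0$ the Polyak–Łojasiewicz condition*

$$|\nabla F(x)|^2\ge 2l\,(F(x)-F^+),\qquad x\in R^n, \tag{6}$$

*holds. Put $\kappa=\min(\rho l/2,\,1/4)$. Then*

$$\mathbf E|\nabla F(x^t)|^2\le B(1-\kappa)^t,\qquad t=0,1,2,\dots$$

The curvature condition of Theorem 2 implies both (6) and $l|x-x^+|\le|\nabla F(x)|$. In that case $\mathbf E|x^t-x^+|^2\le B\,l^{-2}(1-\kappa)^t$ for all $\rho\le1/L$ and $C\ge4K$.

A linear rate under (6) was obtained for a related rule by Jastrzębski (2026), using a Lyapunov function. The passage from a bound on the tail of a series to geometric decay, which we use instead, is standard (see, e.g., Attouch and Bolte, 2009).

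## 4. Discussion and Conclusions

The original proof of Theorem 1 estimates the expected objective after a step, introduces the sequence $F(x^t)+\rho K/N^t$, derives a conditional drift inequality for it, and sums. The proof of Jastrzębski (2026) has the same plan, with the weight of the added term found by solving an equation.

The proof below has no auxiliary sequence, no weight and no drift inequality. It also dispenses with the estimate of $\mathbf EF(x^t)$ on which the scheme of Ji *et al.* (2020) rests. Smoothness enters only through Lemma 1, which involves no probability. The sampling rule enters only through (5A), which involves no property of the objective. The remark after the proof shows one benefit of this separation: within suitable bounds, the step length may depend on the current sample.

The simplification concerns Theorem 1. For the particular constants in (5), we follow the original argument in condensed form and claim no new idea.

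## Appendix

Write $g^t=\nabla F(x^t)$ and $e^t=\tilde G^t-g^t$, and put $\Delta=F(x^0)-F^+$.

**Lemma 1.** *Let $F$ and $\rho$ be as in Theorem 1, and let $x^{t+1}=x^t-\rho\tilde G^t$ with arbitrary vectors $\tilde G^t$. Then for every $T\ge0$*

$$\sum_{t=0}^T|g^t|^2\le\frac{2\Delta}{\rho}+\sum_{t=0}^T|e^t|^2. \tag{1A}$$

*Proof.* Integrating the gradient along a segment gives $F(x+h)\le F(x)+\nabla F(x)'h+\frac L2|h|^2$. Since $L\rho\le1$,

$$F(x^{t+1})-F(x^t)\le-\rho\,(g^t)'\tilde G^t+\frac\rho2|\tilde G^t|^2=\frac\rho2\left(|e^t|^2-|g^t|^2\right). \tag{2A}$$

Sum over $t$ and use $F(x^{T+1})\ge F^+$. ∎

### Proof of Theorem 1

Given the past, $g^t$ is fixed and $e^t$ is the average of $N^t$ independent centred vectors, each of variance at most $K$. Therefore

$$\mathbf E|\tilde G^t|^2=\mathbf E|g^t|^2+\mathbf E|e^t|^2,\qquad \mathbf E|e^t|^2\le\mathbf E\frac K{N^t}. \tag{3A}$$

All terms are nonnegative, so averaging over the past needs no integrability assumption.

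Put $S=\sum_{t=0}^T\mathbf E|\tilde G^t|^2$ and $V=\sum_{t=0}^T\mathbf E|e^t|^2$. By (3A) and Lemma 1,

$$S\le\frac{2\Delta}\rho+2V. \tag{4A}$$

In particular $S$ is finite, because $V\le(T+1)K$.

Rule (3) and $C\ge4K$ give $K/N^{t+1}\le\frac14|\tilde G^t|^2$. So by (3A),

$$V\le\frac K{N^0}+\frac S4. \tag{5A}$$

Substituting (5A) into (4A) gives $S\le B/2+S/2$, that is, $S\le B$. Letting $T\to\infty$ proves (4). The nonnegative series $\sum_t|g^t|^2$ thus has finite expectation. Hence it converges almost surely, and its terms tend to zero. ∎

*Remark.* Replace $\rho$ by random steps $\rho_t\in[\rho_-,\rho_+]$, with constants $0<\rho_-\le\rho_+\le1/L$, and put $r=\rho_+/\rho_-$. Inequality (2A) holds with $\rho_t$ even if $\rho_t$ depends on the current sample. Then (4A) becomes $S\le2\Delta/\rho_-+(1+r)V$, while the rule gives $V\le K/N^0+(K/C)S$. Almost sure convergence follows whenever $C>(1+r)K$.

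### Proof of Theorem 2

The map $\Phi(x)=x-\rho\nabla F(x)$ has a symmetric Jacobian with eigenvalues in $[0,1-\rho l]$. By the mean value inequality it is a contraction with constant $1-\rho l$. Its unique fixed point is the stationary point $x^+$.

Put $a_t=\mathbf E|x^t-x^+|^2$, $b_t=\mathbf E(K/N^t)$ and $\theta=K/C\le1/4$. We have $x^{t+1}=\Phi(x^t)-\rho e^t$, where $e^t$ is centred given the past. Also $|g^t|\le L|x^t-x^+|$. Hence (3A) and (3) give

$$a_{t+1}\le(1-\rho l)^2a_t+\rho^2b_t,\qquad b_{t+1}\le\theta\,\mathbf E|\tilde G^t|^2\le\theta\,(L^2a_t+b_t).$$

With $q=1-\rho l+\rho\theta L^2$, it follows that

$$a_{t+1}+\rho b_{t+1}\le q\,a_t+(\rho+\theta)\,\rho b_t.$$

The condition $\rho(1+l)\le3/4$ implies $\rho+\theta\le1-\rho l\le q$. So $a_{t+1}+\rho b_{t+1}\le q\,(a_t+\rho b_t)$, and (5) follows by induction. ∎

### Proof of Corollary 1

Let $R_t=\sum_{s\ge t}\mathbf E|\tilde G^s|^2$, so that $R_t\le B$ by (4). Apply Lemma 1 from the point $x^t$. By (6), its constant term $2(F(x^t)-F^+)/\rho$ is at most $|g^t|^2/(\rho l)$. As in (4A) and (5A),

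$$R_t\le\frac{\mathbf E|g^t|^2}{\rho l}+2\sum_{s\ge t}\mathbf E|e^s|^2\le\frac{\mathbf E|g^t|^2}{\rho l}+2\,\mathbf E|e^t|^2+\frac{R_t}2.$$

By (3A), this gives $\kappa R_t\le\mathbf E|\tilde G^t|^2=R_t-R_{t+1}$. Therefore $\mathbf E|g^t|^2\le R_t\le B(1-\kappa)^t$. ∎

## References

- Attouch, H., J. Bolte (2009). On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Mathematical Programming*, 116, 5–16.
- Bollapragada, R., R. Byrd, J. Nocedal (2018). Adaptive sampling strategies for stochastic optimization. *SIAM Journal on Optimization*, 28(4), 3312–3343.
- Byrd, R.H., G.M. Chin, J. Nocedal, Y. Wu (2012). Sample size selection in optimization methods for machine learning. *Mathematical Programming*, 134, 127–155.
- Friedlander, M.P., M. Schmidt (2012). Hybrid deterministic-stochastic methods for data fitting. *SIAM Journal on Scientific Computing*, 34(3), A1380–A1405.
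- Jastrzębski, B. (2026). A stochastic gradient method with self-piloted sample sizes. arXiv:2612.28818.
- Ji, K., Z. Wang, B. Weng, Y. Zhou, W. Zhang, Y. Liang (2020). History-gradient aided batch size adaptation for variance reduced algorithms. *Proc. 37th International Conference on Machine Learning*, PMLR 119. arXiv:1910.09670.
- Li, Z., H. Bao, X. Zhang, P. Richtárik (2021). PAGE: a simple and optimal probabilistic gradient estimator for nonconvex optimization. *Proc. 38th International Conference on Machine Learning*, PMLR 139.
- Polyak, B.T. (1983). *Introduction to Optimization*. Nauka, Moscow (in Russian).
- Robbins, H., S. Monro (1951). A stochastic approximation method. *Annals of Mathematical Statistics*, 22(3), 400–407.
- Sakalauskas, L. (2000). Nonlinear stochastic optimization by the Monte-Carlo method. *Informatica*, 11(4), 455–468.
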